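# A Learned Scale Removes the Asymptotic Error of Pipeline Analog In-memory Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory computing (AIMC) trains a network by sending pulses to resistive elements. The elements respond asymmetrically, and existing theory concludes that stochastic gradient descent (SGD) on them stalls at an error that no learning rate removes. The simulations accompanying this theory contain one more ingredient: a digital scale factor after each analog layer, trained by SGD. This paper asks what that scalar does.

We show that the asymmetry breaks a conservation law between the scale and the conductances, always in the same direction. The scale grows like the cube root of time and pulls the conductances toward the point where the devices are symmetric. We prove this for multi-layer networks, general response functions and the asynchronous pipeline, as long as the effective weights stay in a compact set where the analog drift is nonzero.

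On continuous devices the asymptotic error disappears, and the mean squared gradient over $K$ steps is $O(K^{-2/7})$. With pulses of size $h$, the error falls to order $h^{2/3}$ and then rises to order $h^{1/2}$, while weight decay on the scale keeps it at $h^{2/3}$. These orders are tight at every nondegenerate minimum with nonzero drift. Finally, without weight decay, linear devices with $N$ states settle at root-mean-square saturation $(1+o(1))N^{-1/2}$, whatever the data, loss or layer.

## I. Introduction

An AIMC accelerator stores each weight matrix as the conductances of a crossbar tile. The tile performs matrix-vector products and rank-one updates in place [11]. Since conductances are hard to copy, Wu et al. [1] study parallel training by an asynchronous pipeline, called Analog-SGD-AP, which keeps a single version of each layer.

**The asymptotic error.** On a linear device with range $[-\tau,\tau]$, a requested change $\Delta$ produces

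$$W\ \leftarrow\ W+\Delta-\tfrac1\tau|\Delta|\odot W. \tag{1}$$

The last term turns gradient noise into a drift toward zero. The guarantee of [1] is therefore $O(K^{-1/2})$ plus a constant, which that paper regards as inevitable. The constant is governed by the *saturation degree* $\|W\|_\infty/\tau$. A bound on this degree is assumed in [1], and its theoretical characterization is left open.

**The scale factor.** The simulations in [1] do not run exactly the algorithm that is analyzed. They multiply the output of each analog layer by a digital factor $s$, which is trained by SGD. The layer then has effective weight $V=sW$. The loss depends only on this product, so it expresses no preference between a large and a small $s$. The hardware does distinguish them, because the drift in (1) depends on $W$. This raises a question:

> *Where does SGD take the scale, and what becomes of the asymptotic error?*

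We find that the drift itself moves the scale upward. This continues until sampling noise, pulse granularity or weight decay stops it. The saturation degree thus becomes a quantity that can be computed, and the error has no floor other than those set by the pulse size and the weight decay.

### A. Main results

A heuristic calculation shows the mechanism. Take one weight $v=sw$ with stochastic gradient $G$. In the time $t=\alpha k$, where $\alpha$ is the learning rate, the mean dynamics are $\dot w=-s\,\mathbb EG-|s|\,w\,\mathbb E|G|/\tau$ and $\dot s=-w\,\mathbb EG$. Hence

$$\frac{d}{dt}(s^2-w^2)=\frac{2v^2\,\mathbb E|G|}{\tau|s|}. \tag{2}$$

On digital hardware the right side is zero. On analog hardware it is positive even at a minimum of the loss, which suggests $|s|\asymp t^{1/3}$.

Three difficulties stand between (2) and a theorem. **T1)** The effective learning rate of a layer is $\alpha s^2$. It is random, it differs between layers, and it grows. **T2)** Stale weights add a term to (2) whose direct bound is as large as the noise term that eventually stops the growth. Its sign must be found. **T3)** To show that the error really rises late in training, one needs lower bounds on the same problem for which the upper bounds hold.

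| Scale | Error, $h=0$, tuned $\alpha$ | Late error, $h>0$ | Late saturation, $h>0$ |
|---|---|---|---|
| Frozen, as analyzed in [1] | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Learned | $\Theta(K^{-2/7})$ | $\Theta(h^{1/2})$ | $\Theta(h^{1/2})$ |
| Learned, weight decay $\lambda=h$ | $\Theta(K^{-2/7})$ | $\Theta(h^{2/3})$ | $\Theta(h^{1/3})$ |

*Table I. Mean squared gradient and saturation degree near a nondegenerate minimum with nonzero drift. Here $h$ is the pulse size, and the last two columns take $\alpha\le h^{3/2}$. See Theorem 1, Remark 2 and Corollaries 1 and 2.*

Our contributions are the following.

**C1)** We determine the scale of every layer, up to constants, throughout training (Theorem 1). No bound on the saturation degree is assumed.

**C2)** We bound the training error in terms of this scale (Theorem 2) and prove a matching lower bound at every nondegenerate minimum with nonzero drift (Theorem 3). The best constant learning rate gives error $\Theta(K^{-2/7}+h^{2/3})$.

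**C3)** We find the limiting saturation, including its constant (Theorem 4). It depends only on the device.

### B. Prior art

**Gradient-based training on AIMC accelerators.** The asymptotic error of Analog SGD was quantified in [2] and identified with an implicit penalty in [3], [4]. The closest work is [1], whose network and pipeline models we use. Exact convergence has been obtained by adding a second analog array, as in Tiki-Taka [5], [2] and Residual Learning [3], [4]. Extensions treat few conductance states [6] and unknown symmetric points [7].

Weight scaling is established in practice. A fixed mapping is proposed in [8], output scales are trained for inference hardware in [9], and the mapping is designed together with the optimizer in [10]. To our knowledge, no convergence analysis of analog training lets the scale be learned.

**Conservation laws in training.** Gradient flow conserves differences of squared norms across a rescaling symmetry [13]. Weight decay, finite steps and sampling noise break such laws [14], [15] and can determine the effective learning rate [16]. We take this viewpoint from those works. The symmetry-breaking term in (2) and its consequences are what is new here. Our proofs also adapt the weighted delay sum of [1], the exponential drift method of [17], and stationarity identities of the kind used in [18].

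## II. Analog Training with Learned Scales

This section adds a trained scale and finite pulses to the model of [1]. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\odot$, and scalar functions of matrices are entrywise.

### A. Training problem and asynchronous pipeline

Layer $m\in\{1,\dots,M\}$ has a tile $W^{(m)}$, a digital scalar $s^{(m)}$, and effective weight $V^{(m)}=s^{(m)}W^{(m)}$. For a sample $\xi=(x,y)$, set

$$x^{(1)}=x,\qquad x^{(m+1)}=g^{(m)}(V^{(m)}x^{(m)}),\qquad f(V;\xi)=\ell(x^{(M+1)},y). \tag{3}$$

The objective is $f(V)=\mathbb E_\xi f(V;\xi)$, and $\nabla_m$ is the gradient with respect to $V^{(m)}$.

Let $G^{(m)}(V',V;\xi)=\delta^{(m)}\otimes x^{(m)}$ be the result of back-propagation when the forward pass uses $V'$ and the backward pass uses $V$. Here $\delta^{(m)}$ is the backward signal at layer $m$. In particular, $G^{(m)}(V,V;\xi)=\nabla_mf(V;\xi)$. In the asynchronous pipeline, layer $m$ has forward delay $d_m=M-m$ and receives

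$$G^{(m)}_k=G^{(m)}(\tilde V_k,V_k;\xi_k),\qquad \tilde V_k^{(m)}=V^{(m)}_{k-d_m}. \tag{4}$$

The samples $\xi_k$ are i.i.d. Weights and scales with a negative index equal their initial values.

### B. Non-ideal update and scale update

We now omit the layer index. The requested tile update is the rank-one matrix $\Delta_k=-\alpha s_kG_k$.

If the pulse size $h$ is zero, the applied update is $P_k=\Delta_k$, as in [1]. If $h>0$, each entry of $P_k$ is an unbiased random rounding of the entry of $\Delta_k$ to a neighboring multiple of $h$. Different entries may be rounded in an arbitrarily correlated way. Given the past and $\xi_k$, each entry satisfies

$$\mathbb EP=\Delta,\qquad \mathbb E|P|=|\Delta|,\qquad \max\{\Delta^2,h|\Delta|\}\le \mathbb EP^2\le\Delta^2+h|\Delta|. \tag{5}$$

Positive and negative updates are multiplied by response functions $q_+$ and $q_-$. Put $q=(q_-+q_+)/2$ and $r=(q_--q_+)/2$. The training dynamics are

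$$W_{k+1}=W_k+P_k\odot q(W_k)-|P_k|\odot r(W_k), \tag{6}$$

$$s_{k+1}=(1-\alpha\lambda)s_k-\alpha\langle G_k,W_{k-d}\rangle. \tag{7}$$

Here $\lambda\ge0$ is an optional weight decay on the scale. We take $\|W_0\|_\infty\le\tau$ and clip any value that would leave $[-\tau,\tau]$. The inner product in (7) pairs the backward signal with the stashed tile output, so it requires no reading of weights.

One scalar per layer with a shared learning rate is the simplest reading of the simulation setup in [1]. Our proofs allow any fixed delays $0\le d_m<M$, so they also cover training without a pipeline.

## III. Convergence & Saturation Analysis

This section determines the scale, then the training error, and then the limiting saturation.

### A. Assumptions

**Assumption 1 (Network and data).** The inputs are bounded. The maps $g^{(m)}$ and $\ell(\cdot,y)$ are differentiable. On bounded sets, they and their derivatives are bounded and Lipschitz, uniformly in $y$.

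**Assumption 2 (Response functions).** The functions $q_\pm$ are nonnegative and $C^2$ on $[-\tau,\tau]$, with $q_\pm(0)=1$ and $q_+(\tau)=q_-(-\tau)=0$. Moreover, $r'(0)>0$ and $wr(w)>0$ for $w\ne0$.

The linear device (1) has $q=1$ and $r(w)=w/\tau$. Placing the symmetric point at zero is the usual calibration [12]. Next, define

$$\Sigma_m(V)=\mathbb E_\xi|\nabla_mf(V;\xi)|,\qquad \mu_m(V)=\langle\Sigma_m(V),V^{(m)}\odot V^{(m)}\rangle. \tag{8}$$

**Assumption 3 (Nonzero drift).** The initial point $V_0$ lies in a compact set $\mathcal D$ on which $\mu_m>0$ for every $m$.

The condition $\mu_m>0$ says exactly that the weight drift $\Sigma_m\odot W^{(m)}$ of [1] is nonzero.

**Remark 1.** This condition is mild. Consider a tanh network with scalar output $\hat y$ and squared loss. Suppose that $x$ has a density and that the law of $y$ given $x$ has no atoms. Let $J_i$ be the derivative of $\hat y$ with respect to the $i$-th preactivation of layer $m$. If $\mu_m(V)=0$, each analytic function $J_iV^{(m)}_{ij}x^{(m)}_j$ of $x$ vanishes identically, so one of its factors does. Then $\nabla_x\hat y=\sum_{ij}J_iV^{(m)}_{ij}\nabla_xx^{(m)}_j=0$. Thus $\mu_m(V)>0$ whenever the network is not a constant function.

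We do not assume that the trajectory stays in $\mathcal D$. Let $T$ be the first $k$ with $V_k\notin\mathcal D$, and measure the error by

$$E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla f(V_k)\|^2\,\mathbf 1_{\{k<T\}}\big]. \tag{9}$$

Proposition 1 gives conditions under which an exit is exponentially unlikely.

### B. Iteration complexity with learned scales

Define

$$\omega=\max\{\alpha^{1/3},h^{1/2},\lambda^{1/3}\},\qquad S_k=\min\{(1+\alpha k)^{1/3},\,1/\omega\},\qquad \nu_k=\alpha S_k^2+hS_k. \tag{10}$$

We will see that $S_k$ is the size of the scale and $\nu_k$ is the noise level of the effective weights. All results are stated under Assumptions 1–3 and the condition

$$\omega\log(2K)\le c_0, \tag{11}$$

where $c_0>0$ is a sufficiently small constant. This allows horizons that are exponential in $1/\omega$. Constants may depend on the network, the data, the response functions, $\mathcal D$ and the initial point. They never depend on $\alpha,h,\lambda$ or $K$.

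**Theorem 1 (Growth of the scale).** *There are constants $\Lambda,c>0$ such that, with probability at least $1-e^{-c/\omega}$,*

$$S_k/\Lambda\le|s^{(m)}_k|\le\Lambda S_k\qquad\text{for all } m \tag{12}$$

*holds at every $k\le K$ with $k<T$. At these times every layer has saturation degree $\Theta(1/S_k)$.*

**Theorem 2 (Upper bound).** $E_K\le C\,(S_K^{-2}+\alpha S_K^2+hS_K)$.

The three terms come from asymmetry, sampling noise and pulse granularity. A growing scale reduces the first and amplifies the other two.

**Proposition 1 (No exit).** *Suppose $f(V_0)\le f_0<f_1$, that $f>f_1$ on the boundary of $\mathcal D$, and that $\mathcal D$ contains no critical point with value in $[f_0,f_1]$. There is a constant $s_*$, independent of the initial scales, such that $\min_m|s_0^{(m)}|\ge s_*$ implies $\mathbb P(T\le K)\le e^{-c/\omega}$.*

The threshold $s_*$ does not depend on the target accuracy.

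**Theorem 3 (Lower bound).** *Suppose $\mathbb P(T>K)\ge3/4$.*

*(a) There is a constant $t_0$ such that $\alpha K\ge t_0$ implies $S_K^{-2}\le C(E_K+\nu_K^2)$.*

*(b) If $f$ is strongly convex on an open convex set containing $\mathcal D$, and $\nabla f(V_0)\ne0$, then for every value of $\alpha K$,*

$$E_K\ge c\,(S_K^{-2}+\alpha S_K^2+hS_K).$$

We call a run *confined* if Proposition 1 applies, and *nondegenerate* if Theorem 3(b) applies as well. Suppose $f$ is strongly convex near a local minimum at which every $\mu_m$ is positive. Taking $\mathcal D$ to be a small ball around that minimum gives nondegenerate runs from all nearby noncritical points. Theorem 2 is therefore tight at each such minimum.

**Remark 2 (Frozen scales).** If the scales are frozen, the floor is present on every problem satisfying our assumptions. Precisely, $E_K\ge c$ whenever $\mathbb P(T>K)\ge3/4$, $\alpha+h$ is small and $\alpha K$ is large; see Appendix D.

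The floor can be lowered by hand. On linear devices, freezing $s$ replaces $\tau$ by $|s|\tau$. For $h=0$, the bound of [1] then reaches error $\varepsilon$ in $O(\varepsilon^{-2})$ steps if one starts with $s\asymp\varepsilon^{-1/2}$ and conductances of order $\varepsilon^{1/2}$. Our results do not improve on that speed. They concern a fixed initial state, from which the frozen algorithm cannot reach small error at all.

### C. Proof sketch of Theorems 1–3

We state the main lemmas here. Their proofs are in Appendix A, and the theorems are proved in Appendices B–D.

Fix $\Lambda$, and let $T'$ be the first $k$ at which $V_k\notin\mathcal D$ or (12) fails. To avoid circularity, we use two kinds of constants. The letter $A$ denotes a sufficiently large constant that is independent of $\Lambda$ and of the initial point. The constants $c$, $C$ and those in $O(\cdot)$ may depend on both. The constant $c_0$ is chosen last, so $\omega$ is as small as needed. From (10),

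$$1\le S_k\le1/\omega,\qquad \alpha\le\nu_k\le2\omega^2S_k\le2\omega\le2/S_k,\qquad S_{k+M}\le2S_k. \tag{13}$$

Let $\mathbb E_k$ denote expectation given everything before $\xi_k$ is drawn. For a fixed layer $m$, write

$$u_k=W_{k+1}-W_k,\qquad \bar G_k=\nabla_mf(V_k),\qquad \Sigma_k=\Sigma_m(V_k).$$

Within a single step, $s,S,\nu$ stand for $s_k,S_k,\nu_k$.

**(Step I) One step of the dynamics.** Before $T'$, the size of every increment is known.

**Lemma 1 (One step).** *For $k<T'$, no clipping occurs and the following hold.*

*(a) $\|W_k\|\le A/|s|$, $\ \|u_k\|\le A\|P_k\|=O(\nu/S)$, and $|s_{k+1}-s|=O(\alpha/S)$.*

*(b) $V^{(m)}_{k+1}-V^{(m)}_k=su_k+\zeta_k$, where $\|\zeta_k\|\le A\alpha$ and $\|\zeta_k\|=O(\alpha/S^2)$.*

*(c) $\|V_{k+1}-V_k\|=O(\nu)$ and $\|G_k-\nabla_mf(V_k;\xi_k)\|=O(\nu)$.*

*(d) $\mathbb E_k\|P_k\|_1=\Theta(\alpha S)$, and $\mathbb E_k\|P_k\|^2$ is within a factor $A$ of $\alpha^2s^2+\alpha h|s|$. Also $\mathbb E_k\|V_{k+1}-V_k\|^2=O(\alpha S^2\nu)$.*

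*(e) The mean update is*

$$\mathbb E_ku_k=-\alpha s\,q(W_k)\odot\bar G_k-\alpha|s|\,\Sigma_k\odot r(W_k)+O(\alpha S\nu). \tag{14}$$

**(Step II) The broken conservation law.** For a general device, the role of $w^2$ in (2) is played by $\phi(w)=\int_0^w2z/q(z)\,dz$. Define

$$\Phi(W)=\sum_i\phi(W_i),\qquad \chi(w)=\frac{2wr(w)}{q(w)},\qquad b_k=s_k^2-\Phi(W_k),$$

where $i$ runs over the entries of the tile. Let $R_k=\Phi(W_{k+1})-\Phi(W_k)-\langle\phi'(W_k),u_k\rangle$. Since $\langle\phi'(W_k),u_k\rangle=2\langle P_k,W_k\rangle-\langle|P_k|,\chi(W_k)\rangle$, equation (7) gives the exact identity

$$\begin{aligned}b_{k+1}-b_k={}&\langle|P_k|,\chi(W_k)\rangle-R_k-2\alpha\lambda s^2-2\langle P_k-\Delta_k,W_k\rangle\\&-2\langle\Delta_k,W_k-W_{k-d}\rangle+(s_{k+1}-s_k)^2.\end{aligned} \tag{15}$$

The first term is nonnegative and drives the growth. The next two oppose it, and the fourth has mean zero. The fifth is caused by the pipeline. To control it, set

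$$\psi_j=2\alpha s_j\langle\bar G_j,u_j\rangle,\qquad B_k=b_k+\sum_{i=1}^d(d+1-i)\,\psi_{k-i}.$$

This correction replaces the past increments in the fifth term by the current one, whose leading mean contribution is nonpositive.

**Lemma 2 (Drift of the balance).** *We have $B_0=b_0$, and $|B_k-s_k^2|\le A$ for $k\le T'$. For $k<T'$,*

$$\mathbb E_k[B_{k+1}-B_k]\ge\frac{\alpha}{|s|}\Big(\frac1A-A\omega^2s^2\Big)\qquad\text{if }\omega|s|\le1, \tag{16}$$

$$\mathbb E_k[B_{k+1}-B_k]\le\frac{\alpha}{|s|}\Big(A-\frac{\omega^2s^2}{A}\Big)\qquad\text{if }|s|\ge A, \tag{17}$$

$$|B_{k+1}-B_k|=O(\omega^2),\qquad \mathbb E_k(B_{k+1}-B_k)^2=O(\omega^2\alpha/S). \tag{18}$$

**(Step III) Barriers for the scale.** By (18), the second moment of a step is smaller than the drift $\alpha/S$ by a factor $\omega^2$. The next lemma, in the style of [17], then keeps $B_k$ between two curves of order $S_k^2$. This proves Theorem 1.

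**Lemma 3 (Barrier).** *Let $X_k$ be adapted with $X_0\le0$, let $\sigma$ be a stopping time, and let $J>0$. Suppose that $|X_{k+1}-X_k|\le J$ for $k<\sigma$, and that*

$$\mathbb E_k(X_{k+1}-X_k)^2\le-J\,\mathbb E_k[X_{k+1}-X_k]$$

*whenever $k<\sigma$ and $0\le X_k<1$. Then $\mathbb P(\max_{k\le K\wedge\sigma}X_k\ge1)\le(1+2K)e^{-1/J}$.*

**(Step IV) Descent and test functions.** The gradient term in the descent inequality carries a factor $s^2$, while the cost of the asymmetry does not.

**Lemma 4 (Descent).** *For $k<T'$,*

$$\mathbb E_kf(V_{k+1})-f(V_k)\le-\frac\alpha A\sum_m(s_k^{(m)})^2\|\nabla_mf(V_k)\|^2+A\alpha+O(\alpha S^2\nu). \tag{19}$$

Dividing by $\alpha S_k^2$ and summing gives Theorem 2.

For Theorem 3, we use the fact that a bounded function of $V_k$ cannot drift in one direction for long. Asymmetry lowers $\|V^{(m)}\|^2$, and noise raises $f$. In both cases the gradient must be large enough to compensate.

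### D. Sample complexity and saturation degree

**Corollary 1 (Sample complexity).** *For a confined run and large $K$, the choice $\lambda=0$ and $\alpha=\min\{K^{-4/7},1/(hK)\}$ gives*

$$E_K=\Theta(K^{-2/7}+h^{2/3}).$$

*For a nondegenerate run, no constant $\alpha$ and $\lambda$ satisfying (11) give a smaller order. In particular, the sample complexity of such a run for $h=0$ is $\Theta(\varepsilon^{-7/2})$.*

*Proof.* Put $t=\alpha K=\min\{K^{3/7},1/h\}$. Then $t\le\omega^{-3}$, so $S_K\asymp t^{1/3}$. Since $t^{7/3}\le K$ and $ht\le1$, we have $\nu_K=O(t^{-2/3})$. Theorems 2 and 3(a) give $E_K\asymp t^{-2/3}$.

For general parameters, put $\mathcal E=S_K^{-2}+\nu_K$. Then $\mathcal E^3\ge S_K^{-2}(hS_K)^2=h^2$. If $S_K\ge2$, then $\alpha K\ge S_K^3/2$, so $\mathcal E^{7/2}\ge S_K^{-5}\cdot\alpha S_K^2\ge1/(2K)$. If $S_K<2$, then $\mathcal E\ge1/4$. Now apply Theorem 3(b). ∎

The asynchronous pipeline has computation density one [1], so its wall-clock complexity has the same order. The learning rate $\alpha\asymp K^{-1/2}$ used in [1] also drives the error to zero when $h=0$, at the slower rate $O(K^{-1/6})$.

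With finite pulses, SGD does not stop at the best scale. The error is smallest at $S\asymp h^{-1/3}$, but the scale keeps growing until it reaches $h^{-1/2}$.

**Corollary 2 (Overshoot).** *Consider a nondegenerate run with $\alpha\le h^{3/2}$, and put $t=\alpha K$. If $\lambda=0$, then*

$$E_K\asymp\begin{cases}t^{-2/3},&1\le t\le h^{-1},\\ h\,t^{1/3},&h^{-1}\le t\le h^{-3/2},\\ h^{1/2},&t\ge h^{-3/2}.\end{cases}$$

*If $\lambda=h$, then $E_K\asymp h^{2/3}$ for all $t\ge h^{-1}$.*

*Proof.* In both cases $S_K\le h^{-1/2}$, so $\alpha S_K^2\le hS_K$. Theorems 2 and 3(b) give $E_K\asymp S_K^{-2}+hS_K$. Substitute $\omega=h^{1/2}$ and $\omega=h^{1/3}$ respectively in (10). ∎

The last result identifies where the conductances settle. Let

$$\bar w_m^2=\frac{\sum_{k<K}\langle|P^{(m)}_k|,W^{(m)}_k\odot W^{(m)}_k\rangle}{\sum_{k<K}\|P^{(m)}_k\|_1}$$

be the squared state of a device in layer $m$ at the moment it is pulsed, averaged over all pulses. Set $\bar w_m=0$ if there are none.

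**Theorem 4 (Universal saturation).** *Let $\lambda=0$. Let $h\to0$, $\alpha h^{-3/2}\to0$ and $\alpha Kh^{3/2}\to\infty$, subject to (11). For every layer $m$ and every $\eta>0$,*

$$\mathbb P\Big(T>K,\ \Big|\frac{2r'(0)\,\bar w_m^2}{h}-1\Big|>\eta\Big)\to0.$$

*For the linear device with $N=2\tau/h$ states, this says $\bar w_m/\tau=(1+o(1))N^{-1/2}$.*

For comparison, a linear device driven by fair random pulses follows $w\leftarrow(1-h/\tau)w\pm h$. Its stationary variance is $h\tau/(2-h/\tau)$, the same value to leading order. The learned scale thus shrinks the trained conductances until their pulse-weighted mean square equals that of a device receiving pure noise.

> **Takeaway.** A trained scale removes the constant error caused by asymmetry. On devices with finitely many states it grows too far, and a weight decay of the order of the pulse size stops it at the best order.

## IV. Conclusions and Limitations

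This paper analyzes pipelined Analog SGD together with the output scale that is trained in simulations. One broken conservation law determines the growth of the scale, the training error and the saturation degree.

The results hold while the effective weights remain in a compact set with nonzero drift. We guarantee this only under the conditions of Proposition 1. The full lower bound requires local strong convexity. The learning rate is constant, and we do not track how constants depend on depth or width. The model omits read noise, which a growing scale would amplify, and errors in the symmetric point. We report no simulations or hardware measurements.

## References

[1] Z. Wu, Q. Xiao, T. Gokmen, H. Tsai, K. El Maghraoui, and T. Chen, "On the convergence theory of pipeline gradient-based analog in-memory training," arXiv:2410.15155, 2024.

[2] Z. Wu, T. Gokmen, M. J. Rasch, and T. Chen, "Towards exact gradient-based training on analog in-memory computing," *NeurIPS*, 2024.

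[3] Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe, and T. Chen, "Analog in-memory training on general non-ideal resistive elements: The impact of response functions," *NeurIPS*, 2025.

[4] Z. Wu, Q. Xiao, T. Gokmen, and T. Chen, "Optimization under persistent state-dependent bias: Gradient-based method and complexity analysis," arXiv:2607.26032, 2026.

[5] T. Gokmen and W. Haensch, "Algorithm for training neural networks on resistive device arrays," *Frontiers in Neuroscience*, vol. 14, 2020.

[6] J. Li, Z. Wu, G. Liu, T. Gokmen, and T. Chen, "In-memory training on analog devices with limited conductance states via multi-tile residual learning," arXiv:2510.02516, 2025.

[7] Q. Xiao, J. Li, Z. Wu, T. Gokmen, and T. Chen, "Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training," arXiv:2602.21321, 2026.

[8] M. J. Rasch, T. Gokmen, and W. Haensch, "Training large-scale ANNs on simulated resistive crossbar arrays," arXiv:1906.02698, 2019.

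[9] M. J. Rasch et al., "Hardware-aware training for large-scale and diverse deep learning inference workloads using in-memory computing-based accelerators," arXiv:2302.08469, 2023.

[10] Z. Wu, T. Gokmen, O. Fagbohungbe, T. P. Xiao, and T. Chen, "Making analog training scale: Co-designing mapping, optimizer, and converters," arXiv:2609.36584, 2026.

[11] T. Gokmen and Y. Vlasov, "Acceleration of deep neural network training with resistive cross-point devices: Design considerations," *Frontiers in Neuroscience*, vol. 10, 2016.

[12] H. Kim et al., "Zero-shifting technique for deep neural network training on resistive cross-point arrays," arXiv:1907.10228, 2019.

[13] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[14] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka, "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics," arXiv:2012.04728, 2020.

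[15] L. Ziyin, H. Li, and M. Ueda, "Noise balance and stationary distribution of stochastic gradient descent," arXiv:2308.06671, 2023.

[16] Z. Li, K. Lyu, and S. Arora, "Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate," arXiv:2010.02916, 2020.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[18] S. Yaida, "Fluctuation-dissipation relations for stochastic gradient descent," *ICLR*, 2019.

## Appendix A. Useful Lemmas and Their Proofs

By Assumption 1, $G^{(m)}(V',V;\xi)$ is built from products and compositions of maps that are bounded and Lipschitz on bounded sets. It therefore has the same properties in $(V',V)$, uniformly in $\xi$. In particular, $\nabla f$ is Lipschitz on bounded sets and $\mu_m$ is continuous.

Assumption 3 now gives $\mu_m\ge1/A$ on $\mathcal D$. Since $\mu_m(V)\le\|V^{(m)}\|^2\,\mathbb E\|\nabla_mf(V;\xi)\|$, both factors are bounded away from zero on $\mathcal D$. Together with $\|W_k\|_\infty\le\tau$, this shows

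$$V_k\in\mathcal D\quad\Longrightarrow\quad |s_k|\ge\frac1A,\qquad\frac1{A|s_k|}\le\|W_k\|\le\frac A{|s_k|}. \tag{20}$$

By Assumption 2, $1/A\le q\le A$ and $|r(w)|\le A|w|$. Both $wr(w)$ and $\chi(w)$ lie between $w^2/A$ and $Aw^2$, and $\Phi$ is nonnegative and bounded.

**Proof of Lemma 1.** Each layer of $\tilde V_k$ comes from a point of $\mathcal D$, so $\|G_k\|\le A$. Hence

$$\|P_k\|=O(\alpha S+h)=O(\nu/S)=O(\omega^2).$$

Since $q_+(w)\le A(\tau-w)$ and $q_-(w)\le A(\tau+w)$, the update (6) stays in range.

(a) The first bound is (20). Each entry of $u_k$ is an entry of $P_k$ times a value of $q_\pm$, which gives the second. For the third, use (7) with $\|W_{k-d}\|=O(1/S)$ and $\lambda|s|=O(\omega^2)$.

(b) Here $\zeta_k=(s_{k+1}-s)W_{k+1}$, and (a) gives $\|\zeta_k\|=O(\alpha/S^2)$. Using only $\|W\|_\infty\le\tau$ and $\lambda|s|\le1$ gives $\|\zeta_k\|\le A\alpha$.

(c) The first bound follows from (a) and (b) in every layer. Since $\nu_k$ is nondecreasing, it implies $\|\tilde V_k-V_k\|=O(\nu)$. The second bound follows because $G^{(m)}$ is Lipschitz.

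(d) By (c), $\mathbb E_k\|G_k\|\ge\mathbb E_\xi\|\nabla_mf(V_k;\xi)\|-O(\omega)\ge1/A$. The bounds on $P_k$ now follow from (5). The last bound follows from these, (a) and (b).

(e) Take the expectation of (6) using (5). Then use (c) to replace $\mathbb E_kG_k$ by $\bar G_k$ and $\mathbb E_k|G_k|$ by $\Sigma_k$. ∎

**Proof of Lemma 2.** For $j<0$ we have $u_j=0$, so $B_0=b_0$. For $0\le j<T'$, Lemma 1 gives $|\psi_j|=O(\alpha\nu_j)$. Hence $|B_k-b_k|\le1$, and $|B_k-s_k^2|\le A$, for $k\le T'$.

*The remainder.* The function $\phi''$ is Lipschitz with $\phi''(0)=2$, and $q_\pm(0)=1$. Taylor's theorem gives

$$\big|R_k-\|P_k\|^2\big|\le A(\|W_k\|+\|P_k\|)\,\|P_k\|^2. \tag{21}$$

Thus $|R_k|\le A\|P_k\|^2$. By (20), $R_k\ge\|P_k\|^2/2$ once $|s|$ exceeds a constant of type $A$.

*The delay term.* For $k-d\le j<k$, Lemma 1 gives $\|s_k\mathbb E_kG_k-s_j\bar G_j\|=O(S\nu)$ and $\|u_j\|=O(\nu/S)$. Therefore

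$$\mathbb E_k\big[-2\langle\Delta_k,W_k-W_{k-d}\rangle\big]=2\alpha\sum_{j=k-d}^{k-1}\langle s_k\mathbb E_kG_k,u_j\rangle=\sum_{j=k-d}^{k-1}\psi_j+O(\alpha\nu^2).$$

The increment of $B_k-b_k$ is $d\,\psi_k-\sum_{j=k-d}^{k-1}\psi_j$, which cancels this sum. By (14) and $\nu\le2/S$,

$$\mathbb E_k\psi_k=-2\alpha^2s^2\langle\bar G_k,q(W_k)\odot\bar G_k\rangle+O(\alpha^2S).$$

*The drift.* In the first term of (15), replacing $\mathbb E_k|G_k|$ by $\Sigma_k$ costs $O(\alpha\nu/S)$. The last term of (15) is $O(\alpha^2/S^2)$. By (13), these errors and the two above are all $O(\alpha\omega/S)$. Hence

$$\begin{aligned}\mathbb E_k[B_{k+1}-B_k]={}&\alpha|s|\langle\Sigma_k,\chi(W_k)\rangle-\mathbb E_kR_k-2\alpha\lambda s^2\\&-2d\alpha^2s^2\langle\bar G_k,q(W_k)\odot\bar G_k\rangle+O(\alpha\omega/S).\end{aligned}$$

The first term is within a factor $A$ of $\alpha\mu_m(V_k)/|s|$, so it absorbs the error for small $\omega$.

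Put $p=\alpha|s|^3+hs^2+\lambda|s|^3$. By Lemma 1(d), the three subtracted terms total at most $A\alpha p/|s|$. If $|s|\ge A$, they total at least $\alpha p/(A|s|)$. The definition of $\omega$ gives $p\le3\omega^2s^2$ when $\omega|s|\le1$, and in all cases

$$p\ge\min\{(\omega|s|)^2,(\omega|s|)^3\}\ge\omega^2s^2-1.$$

This proves (16) and (17) after enlarging $A$.

*The fluctuations.* Every term of (15), and every $\psi_j$ involved, is $O(\alpha+\|P_k\|/S)$. This is $O(\omega^2)$. Its conditional second moment is $O(\alpha^2+\alpha\nu/S^2)=O(\omega^2\alpha/S)$, which proves (18). ∎

**Proof of Lemma 3.** Put $Z_k=e^{X_k/J}$, and stop at $K\wedge\sigma$ or at the first $k$ with $X_k\ge1$. If $0\le X_k<1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_kZ_{k+1}\le Z_k$. If $X_k<0$, then $Z_{k+1}-Z_k\le e-1<2$. The stopped process has expectation at most $1+2K$. Markov's inequality completes the proof. ∎

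**Proof of Lemma 4.** Lemma 1(b), equation (14) and $\|r(W_k)\|\le A/|s|$ give

$$\langle\bar G_k,\mathbb E_k[V^{(m)}_{k+1}-V^{(m)}_k]\rangle=-\alpha s^2\langle\bar G_k,q(W_k)\odot\bar G_k\rangle+e_k, \tag{22}$$

where

$$|e_k|\le\big(A\alpha|s|+O(\alpha S^2\nu)\big)\|\bar G_k\|+A\alpha.$$

By Young's inequality, half of the main term absorbs $A\alpha|s|\|\bar G_k\|$, at a cost of $\alpha$ times a constant of type $A$. Sum over the layers. The second-order term in the expansion of $f$ is $O(\alpha S^2\nu)$ in expectation, by Lemma 1(d). ∎

## Appendix B. Proof of Theorem 1: Growth of the Scale

Fix one value of $A\ge1$ for which Lemmas 2 and 4 and (20) hold. Put $\bar s=\max_m|s_0^{(m)}|$ and

$$C_1=\sqrt{\bar s^2+A+1},\qquad \kappa=\min\Big\{\frac1{4A^2},\frac1{4AC_1}\Big\},\qquad \Gamma=\bar s^2+16A^2.$$

None of these depends on $\Lambda$, so we may choose $\Lambda^2=\max\{2\Gamma,\,5A^3/\kappa\}$.

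Concavity of $z^{2/3}$ gives $0\le S_{k+1}^2-S_k^2\le\alpha/S_k$. It also gives $S_{k+1}^2-S_k^2\ge\alpha/(3S_k)$ when $S_{k+1}<1/\omega$. In particular, both processes $X_k$ below satisfy the bounds (18).

*Lower barrier.* Let $X_k=B_0+\kappa(S_k^2-1)-B_k$. If $k<T'$ and $X_k\ge0$, then $s^2\le\bar s^2+A+\kappa S^2$. Hence $|s|\le C_1S$ and

$$\omega^2s^2\le\kappa+C_1^2\omega^2\le\frac1{2A^2}.$$

By (16), the drift of $B_k$ is at least $\alpha/(2AC_1S)\ge2\kappa\alpha/S$. The drift of $X_k$ is therefore at most $-\kappa\alpha/S$.

Lemma 3 applies with $\sigma=T'$ and $J=O(\omega^2)$. Outside its exceptional event, $X_k<1$ for $k\le K\wedge T'$, so

$$s_k^2\ge s_0^2+\kappa S_k^2-4A\qquad(k\le K\wedge T'). \tag{23}$$

If also $V_k\in\mathcal D$, then $4A\le4A^3s_k^2$ by (20). Thus $s_k^2\ge\kappa S_k^2/(5A^3)\ge S_k^2/\Lambda^2$.

*Upper barrier.* Let $X_k=B_k-\Gamma S_k^2$, so $X_0\le0$. If $k<T'$ and $X_k\ge0$, then $s^2\ge\Gamma S^2-A\ge8A^2S^2$, and (17) applies. There are two cases.

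- If $S_{k+1}<1/\omega$, the drift of $X_k$ is at most $\alpha/S-\Gamma\alpha/(3S)\le-\alpha/S$.
- Otherwise $S\ge1/(2\omega)$, so $\omega^2s^2\ge2A^2$. The drift of $X_k$ is at most $-A\alpha/|s|\le-\alpha/(\Lambda S)$.

Lemma 3 again applies with $J=O(\omega^2)$. Outside its exceptional event, $s_k^2\le\Gamma S_k^2+1+A\le\Lambda^2S_k^2$ for $k\le K\wedge T'$.

*Conclusion.* Outside these $2M$ exceptional events, (12) holds at every $k\le K\wedge T'$ with $V_k\in\mathcal D$. So $T'\le K$ forces $T'=T$. By (11),

$$\mathbb P(T'\le K,\ T'<T)\le2M(1+2K)e^{-c'/\omega^2}\le e^{-c/\omega}. \tag{24}$$

The statement about saturation follows from (20). ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** If $\alpha K<1$, then $S_K\le2$, and the claim follows because $\nabla f$ is bounded on $\mathcal D$. Assume $\alpha K\ge1$. Since $S_k^{-2}\le(1+\alpha k)^{-2/3}+\omega^2$,

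$$\frac1\alpha+\sum_{k<K}S_k^{-2}\le\frac{5(1+\alpha K)^{1/3}}{\alpha}+K\omega^2=O(KS_K^{-2}). \tag{25}$$

Let $f_{\min}$ be the minimum of $f$ within distance one of $\mathcal D$. Put $F_k=\mathbb Ef(V_{k\wedge T'})-f_{\min}\ge0$. Lemma 4 and (12) give

$$\mathbb E\big[\|\nabla f(V_k)\|^2\mathbf 1_{\{k<T'\}}\big]\le A\Lambda^2\,\frac{F_k-F_{k+1}}{\alpha S_k^2}+C(S_k^{-2}+\nu_k).$$

The weights $S_k^{-2}$ are nonincreasing, so $\sum_{k<K}(F_k-F_{k+1})S_k^{-2}\le F_0$. Summing and using (25) proves the bound with $T'$ in place of $T$. By (24), replacing $T'$ by $T$ adds at most $Ce^{-c/\omega}=O(\omega^2)=O(S_K^{-2})$. ∎

**Proof of Proposition 1.** By compactness, $\|\nabla f\|\ge\gamma>0$ on $\mathcal D\cap\{f_0\le f\le f_1\}$. Put $s_*^2=4A+2A^2/\gamma^2$. Let $\sigma$ be the minimum of $T'$ and the first time at which some $(s_k^{(m)})^2<2A^2/\gamma^2$. Outside the exceptional events of Appendix B, (23) gives $K\wedge\sigma=K\wedge T$.

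Let $X_k=(f(V_k)-f_0)/(f_1-f_0)$. If $k<\sigma$ and $0\le X_k<1$, half of the negative term in (19) cancels $A\alpha$. The drift of $f$ is then at most

$$-\frac{\alpha\gamma^2S^2}{2A\Lambda^2}+O(\alpha S^2\omega)\le-c\alpha S^2.$$

By Lemma 1, the increments of $X_k$ are $O(\omega)$, with second moment $O(\omega\alpha S^2)$. Lemma 3 applies with $J=O(\omega)$. By (11), with probability at least $1-e^{-c/\omega}$ we have $f(V_k)<f_1$ for all $k\le K\wedge T$.

Suppose $T\le K$ on this event. The segment from $V_{T-1}$ to $V_T$ has length $O(\omega)$ and meets the boundary of $\mathcal D$. The minimum of $f$ on that boundary exceeds $f_1$. Hence $f(V_T)>f_1$ for small $\omega$, a contradiction. ∎

## Appendix D. Proof of Theorem 3: Lower Bound

By (24), $\mathbb P(T'>K)\ge1/2$. First suppose $\alpha K\ge t_0$, and write $S=S_K$ and $\nu=\nu_K$. Taking $t_0$ large and $c_0$ small makes $S$ as large as needed.

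Let $I=\{\lfloor K/2\rfloor,\dots,K-1\}$. For $k\in I$ we have $S_k\asymp S$ and $\nu_k\asymp\nu$. For any fixed continuous function $\varphi$, telescoping and $\alpha K\ge S^3/2$ give

$$\frac1{\alpha KS^2}\Big|\sum_{k\in I}\mathbb E\big[(\varphi(V_{k+1})-\varphi(V_k))\mathbf 1_{\{k<T'\}}\big]\Big|\le CS^{-5}. \tag{26}$$

*Part (a).* Fix a layer and take $\varphi(V)=\|V^{(m)}\|^2/2$. For $k\in I$ with $k<T'$, Lemma 1 gives

$$\begin{aligned}\mathbb E_k\varphi(V_{k+1})-\varphi(V_k)={}&-\alpha s_k^2\langle V_k^{(m)},q(W_k)\odot\bar G_k\rangle-\alpha|s_k|^3\langle\Sigma_k,W_k\odot r(W_k)\rangle\\&+O(\alpha S^2\nu+\alpha/S^2).\end{aligned}$$

The second term is at most $-\alpha|s_k|\mu_m(V_k)/A\le-c\alpha S$. Hence

$$\mathbb E_k\varphi(V_{k+1})-\varphi(V_k)\le\alpha S^2\big(C\|\nabla f(V_k)\|-c/S+C\nu+CS^{-4}\big). \tag{27}$$

Insert this in (26). Using $|I|\ge K/2$, $\mathbb P(k<T')\ge1/2$ and the Cauchy–Schwarz inequality, we obtain

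$$S^{-1}\le C\big(\sqrt{E_K}+\nu+S^{-4}\big).$$

For large $S$ the last term is absorbed on the left. Squaring proves (a).

*Part (b).* Take $\varphi=f$. Since $S$ is large, $\|W_k\|$ is small for $k\in I$ with $k<T'$, so $\|u_k\|\ge\|P_k\|/2$. Lemma 1(b) and (d) then give

$$\mathbb E_k\|V_{k+1}-V_k\|^2\ge\tfrac18s_k^2\,\mathbb E_k\|P_k\|^2-O(\alpha^2S^{-4})\ge c\alpha S^2\nu.$$

For small $\omega$, the point $V_{k+1}$ lies in the set where $f$ is strongly convex. Strong convexity, (22) and $\nu\le2/S$ yield

$$\mathbb E_kf(V_{k+1})-f(V_k)\ge\alpha S^2\big(c\nu-C\|\nabla f(V_k)\|^2-CS^{-2}\big).$$

By (26), $\nu\le C(E_K+S^{-2})$. Part (a) turns this into $\nu\le C(E_K+\nu^2)$. Since $\nu\le2\omega$ is small, $\nu\le CE_K$. Applying (a) once more gives $S^{-2}\le CE_K$.

It remains to treat $\alpha K<t_0$. Then $S_K=O(1)$, and Lemma 1 gives $\mathbb E\|V_{k\wedge T'}-V_0\|\le C\alpha k$ for $k\le K$. Let $k<K$ satisfy $k\le c/\alpha$, with $c$ small. By Markov's inequality, with probability at least $1/4$ we have both $k<T'$ and $\|\nabla f(V_k)\|\ge\|\nabla f(V_0)\|/2$. Such $k$ make up a fraction at least $\min\{1,c/t_0\}$ of the steps. Thus $E_K$ is bounded below by a constant, while $S_K^{-2}+\nu_K\le3$. ∎

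**Proof of the lower bound in Remark 2.** With frozen scales, the proof of Lemma 1 applies for $k<T$ with $S=1$, $\nu=\alpha+h$ and $\zeta_k=0$. Hence (27) holds without its last term, which came from $\zeta_k$. Summing over $k<K$ gives

$$c\le C\Big(\sqrt{E_K}+\alpha+h+\frac1{\alpha K}\Big),$$

and the claim follows. ∎

## Appendix E. Proof of Theorem 4: Universal Saturation

Put $t=\alpha K$. In the stated limit, eventually $\omega=h^{1/2}$ and $S_K=h^{-1/2}$. For $k<T'$ we have $\|\Delta_k\|_\infty=O(\alpha h^{-1/2})<h$. Every entry of $P_k$ is therefore $0$ or $\pm h$, and $\|P_k\|^2=h\|P_k\|_1$. Define

$$Q=\sum_{k<K\wedge T'}\|P_k\|_1,\qquad Y=\sum_{k<K\wedge T'}\langle|P_k|,W_k\odot W_k\rangle.$$

Sum (15) over $k<K\wedge T'$. We estimate each part, using $\mathbb E_k\|P_k\|_1=O(\alpha S_k)$.

1. The left side telescopes to $O(1/h)$.
2. Since $\chi(w)=2r'(0)w^2+O(|w|^3)$, the first term sums to $2r'(0)Y$ plus an error. By (25), the error has $L^1$ norm $O(\sum_k\alpha S_k^{-2})=O(th)$.
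3. By (21), $R_k=h\|P_k\|_1(1+O(1/S_k))$. So $\sum_kR_k=hQ$ up to an error of $L^1$ norm $O(th)$.
4. The terms $\langle P_k-\Delta_k,W_k\rangle$ are martingale differences with variance $O(\alpha h/S_k)$. Their sum has $L^1$ norm $O(\sqrt{th})$.
5. The last two terms have $L^1$ norm $O(\alpha^2S_K^2)$ per step, hence $O(\alpha t/h)$ in total.

Together these give

$$\mathbb E\big|2r'(0)Y-hQ\big|=O\big(h^{-1}+th+\sqrt{th}+\alpha t/h\big)=o(t\sqrt h), \tag{28}$$

where the last step uses $th^{3/2}\to\infty$, $h\to0$ and $\alpha h^{-3/2}\to0$.

On $\{T'>K\}$, Lemma 1(d) gives $\sum_{k<K}\mathbb E_k\|P_k\|_1\ge ct/\sqrt h$. The martingale $Q-\sum_{k<K\wedge T'}\mathbb E_k\|P_k\|_1$ has variance $O(t\sqrt h)$. By Chebyshev's inequality,

$$\mathbb P\big(T'>K,\ hQ<\tfrac c2\,t\sqrt h\big)\to0.$$

With (28) and Markov's inequality, this shows that $2r'(0)Y/(hQ)\to1$ in probability on $\{T'>K\}$. On that event $Y/Q=\bar w_m^2$. Finally, (24) lets us replace $\{T'>K\}$ by $\{T>K\}$. ∎
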